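\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cyc}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{A Short Derivation of the Age Distributions in a Generate-at-Will System with Two Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a source that generates status updates at will and sends them to a monitor over two servers with exponential service times. Akar and Ulukus found the exact distributions of the age of information (AoI) and the peak AoI (PAoI) in this system, for the zero wait (ZW) policy and for the freeze/preempt (F/P) policy with Erlang-$k$ freezing. For F/P, they use an absorbing Markov chain with $9k+5$ transient states, initialized by solving a second chain with $5k+2$ states. We give a short proof that needs neither chain. Under ZW, both distributions are mixtures of two Erlang distributions. Under F/P, one comparison per packet yields both Laplace transforms in closed form, for any i.i.d.\ positive freeze times with finite mean. For Erlang-$k$ freezing, this gives matrix exponential densities of order at most $6k+3$, together with all moments. The original matrix formulas follow as a corollary.
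\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} monitor that tracks a physical process over a network can only act on the last sample that has reached it. The age of information (AoI) measures how old this sample is \cite{kaul}. It is the process $\Delta(t)=t-g(t)$, where $g(t)$ is the latest time stamp delivered by time $t$. Its values just before its downward jumps form the peak AoI (PAoI) sequence \cite{costa}. See \cite{survey} for a survey.

A second path to the monitor can reduce the age, but it also lets packets overtake each other \cite{kam}. Akar and Ulukus \cite{AU} studied a generate-at-will source with two exponential servers, called the GAW-2 system, under two policies. The zero wait (ZW) policy keeps both servers busy. The freeze/preempt (F/P) policy pauses after starting each transmission and removes packets that have been overtaken. Their main result gives the steady-state distributions of AoI and PAoI in matrix exponential form, for ZW and for F/P with Erlang-$k$ pauses. The proof lists the states and transitions of three Markov chains: an absorbing Markov chain (AMC) for each policy, and a recurrent chain that supplies the initial vector for F/P.

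In this paper, we follow two numbers for each packet instead of the state of the system. One is the gap until the next packet is generated. The other is the time until this packet or a fresher one is delivered. Under F/P, both are decided by whether the packet is delivered before the other server can take a new one. The phases of the pause play no role.

Our contributions, all for exponential service times with arbitrary positive rates, are the following.
\begin{itemize}
\item For ZW, we read off both distributions and all their moments from three consecutive service completions (Theorem~\ref{thm:zw}).
\item For F/P, we obtain both transforms in closed form for i.i.d.\ positive freeze times with finite mean, which includes deterministic freezing. For Erlang-$k$ freezing, we obtain explicit matrix exponential densities of order at most $6k+3$ (Theorem~\ref{thm:fp}).
\item We recover the matrix formulas of \cite{AU}, with one table entry corrected (Corollary~\ref{cor:amc}). We also prove two of its numerical findings: preemption lowers the mean AoI and mean PAoI, and a short Erlang or deterministic freeze lowers the mean AoI further (Corollary~\ref{cor:short}).
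\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prel} states the standard facts that we use. Section~\ref{sec:model} defines the system. Section~\ref{sec:analysis} contains the derivation, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
For single-server systems, \cite{inoue} expresses the AoI distribution through those of the system time and the PAoI. The authors of \cite{kesidis} compute age transforms by Palm inversion and Markov renewal arguments, and \cite{rizk} applies Palm calculus to systems with overtaking. Reference \cite{dadlani} studies an M/M/$c$ queue with unreliable servers. It uses the fact that the stationary age is distributed as the time until the first delivery of a packet yet to be generated, and it notes that only the first $c$ such packets matter. A similar forward time appears in \cite{recursive}. Our Lemma~\ref{lem:cycle} is a regenerative version of these known ideas, and we prove it here.

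For GAW-2 under ZW, the mean AoI is found in \cite{chen1} with stochastic hybrid systems, and \cite{chen2} gives the mean AoI and mean PAoI. The age of a parallel system is the minimum of the ages of its branches; see, e.g., \cite{fidler}. This gives another quick route to the AoI under ZW. It is of little help under F/P, where the policy couples the servers.

The closest work is \cite{AU}, which applies the AMC method of \cite{gamgam}. We borrow from that method the idea of examining an arbitrary generated packet, successful or not. Later analyses of discrete-time freezing \cite{feng} and of the Erlang loss system \cite{loss} also use AMCs, and we know of no other derivation for F/P. The new part of our argument is the direct calculation in Section~\ref{sec:fp}. We refer throughout to the April 2024 version of \cite{AU}. According to \cite{feng}, a later version also treats ZW with phase-type service times, which we do not consider.

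\section{Preliminaries}\label{sec:prel}
A process $Z$, in continuous or discrete time, is \emph{regenerative} if there is a renewal process $\xi_0<\xi_1<\cdots$ with the following property. For each $m$, the process after $\xi_m$, together with the later cycle lengths, is independent of $\xi_0,\dots,\xi_m$ and has a law that does not depend on $m$. Independence from the earlier values of $Z$ is not required.

\begin{fact}[{\cite[Ch.~VI, Thm.~1.2 and Cor.~1.5]{asmussen}}]\label{fact:reg}
Let $Z$ be regenerative and right-continuous, with values in a Euclidean space. Suppose that the cycle length is nonlattice and has finite mean. Then, for bounded continuous $h$,
\begin{align}
\lim_{t\to\infty}\E[h(Z(t))]=\frac{\E\int_{\xi_0}^{\xi_1}h(Z(t))\,\mathrm{d}t}{\E[\xi_1-\xi_0]}.
\end{align}
In discrete time, with an aperiodic cycle length of finite mean, the same holds for bounded measurable $h$, with a sum over $\xi_0\le t<\xi_1$ in place of the integral.
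\end{fact}

We write $U^*(s)=\E[\ee^{-sU}]$ for the transform of a nonnegative random variable $U$. Suppose that $U^*=P/Q$, where $Q$ is a monic polynomial of degree $r$ with negative roots and $\deg P<r$. Let $\bm b$ be the row vector of the $r$ coefficients of $P$, in increasing order of degree. Let $\bm C$ have ones on the superdiagonal, the negatives of the $r$ lowest coefficients of $Q$ in its last row (in the same order), and zeros elsewhere. Let $\bm e$ be the last unit column vector. Then $(s\bm I-\bm C)(1,s,\dots,s^{r-1})^\top=Q(s)\bm e$, so $U^*(s)=\bm b(s\bm I-\bm C)^{-1}\bm e$. Hence $U$ has a \emph{matrix exponential} density of order $r$, with
\begin{align}
f_U(x)=\bm b\,\ee^{\bm Cx}\bm e,\qquad \E[U^m]=m!\,\bm b(-\bm C)^{-m-1}\bm e. \label{eq:me}
\end{align}

Finally, let $X\ge0$ have transform $\phi$, and let $R$ be an independent exponential variable with rate $\alpha$. Splitting on $R\le X$ and $R>X$ gives
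\begin{align}
\E\big[\ee^{-z\max(X,R)}\big]=\phi(z)-\frac{z\,\phi(z+\alpha)}{z+\alpha}. \label{eq:max}
\end{align}

\section{System Model}\label{sec:model}
Server $i\in\{1,2\}$ has exponential service times with rate $\mu_i>0$. Equivalently, the servers have independent Poisson clocks with rates $\mu_1$ and $\mu_2$, and each \emph{tick} of clock $i$ delivers the packet on server $i$, if there is one. The source learns of each delivery at once. We write
\begin{align}
\mu=\mu_1+\mu_2,\qquad p_i=\mu_i/\mu,\qquad \rho=p_1p_2 .
\end{align}
The two policies of \cite{AU} are as follows.
\begin{itemize}
\item \emph{ZW:} A new packet is placed on a server as soon as that server makes a delivery.
\item \emph{F/P:} Generating packet $n$ starts a freeze of length $X_n$. The next packet is generated as soon as the freeze is over and a server is idle. It goes to server~1 if both are idle. A delivery preempts any older packet in service.
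\end{itemize}
The freeze times are i.i.d., positive, and independent of the clocks. They have finite mean $\E[X]$ and transform $\phi$. In \cite{AU} they are Erlang-$k$ with mean $1/\lambda$, so that $\phi(s)=(k\lambda/(s+k\lambda))^k$.

Packets are numbered in order of generation, and packet $n$ is generated at time $t_n$. A packet is \emph{successful} if it is delivered before every fresher packet. The peak $\Phi_l$ is the age just before the $(l+1)$th successful delivery. We denote by $\Delta$ and $\Phi$ the limits in distribution of $\Delta(t)$ and $\Phi_l$, whose existence is proved below.

\section{Analytical Models for GAW-2}\label{sec:analysis}

\subsection{Formulas Common to Both Policies}
Let $G_n=t_{n+1}-t_n$. Let $T_n$ be the time from $t_n$ to the first delivery of a packet with index at least $n$. Then
\begin{align}
Y_n=G_n+T_{n+1}
\end{align}
is the time from $t_n$ to the first delivery of a packet fresher than $n$. Let $I_n$ be the indicator that packet $n$ is successful. If $n$ is the $l$th successful packet, then $\Phi_l=Y_n$.

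Call packet $n$ a \emph{leader} if it is placed on server~1 and packet $n-1$ has been delivered by time $t_n$. At that moment, the success of every earlier packet is settled, and server~2 is idle (F/P) or carries an overtaken packet (ZW). By the strong Markov property of the clocks, the system restarts at each leader, independently of the past. We start with a leader, packet $0$, at time $0$. Any other initial state only delays the first leader. Let packet $K$ be the next leader, and write
\begin{align*}
\cyc{Z_n}=\E\sum_{n=0}^{K-1}Z_n,\quad N=\cyc{1},\quad L=\cyc{G_n},\quad M=\cyc{I_n}.
\end{align*}

These cycles meet the conditions of Fact~\ref{fact:reg}:
\begin{itemize}
\item Whatever the past, one of the next two packets is a leader with probability bounded away from zero. It suffices that clock~1 gives the next two ticks (ZW), or that the newest packet is delivered during its own freeze (F/P). Thus $M\le N<\infty$. The gaps have bounded conditional means, so $L<\infty$.
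\item The packet before a leader is successful, and $\Pp(K=1)>0$. So both $K$ and the number of successes in a cycle are positive and aperiodic.
\item With positive probability, $t_K$ is the time of the first tick, so $t_K$ is nonlattice. This happens if that tick comes from clock~1 (ZW), or comes from clock~2 after time $X_0+X_1$ (F/P).
\end{itemize}

The sequence $\Phi_l$ is therefore regenerative, and Fact~\ref{fact:reg} gives its limit. For the AoI, let $D(t)$ be the time from $t$ to the first delivery of a packet generated after $t$. By the definition of age,
\begin{align}
\Delta(t+x)<x\iff D(t)\le x. \label{eq:dual}
\end{align}
The process $D$ is regenerative. On $[t_n,t_{n+1})$, it decreases with unit slope from $Y_n$ to $T_{n+1}$. By Fact~\ref{fact:reg},
\begin{align*}
\lim_{t\to\infty}\E[h(D(t))]=\frac1L\cyc{\int_{T_{n+1}}^{Y_n}h(x)\,\mathrm{d}x}.
\end{align*}
This limit law has a density, so \eqref{eq:dual} shows that $\Delta(t)$ has the same limit. We have proved the following.

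\begin{lemma}\label{lem:cycle}
Under either policy, $\Delta$ and $\Phi$ exist, and
\begin{align}
f_\Delta(x)&=\cyc{\ind{T_{n+1}\le x<Y_n}}/L, \label{eq:cycD}\\
\Pp(\Phi\le x)&=\cyc{I_n\ind{Y_n\le x}}/M. \label{eq:cycP}
\end{align}
\end{lemma}

\subsection{Zero Wait (ZW) Policy}\label{sec:zw}
The ticks form a Poisson process with rate $\mu$. Label each tick by its clock. The labels are i.i.d.\ with probabilities $p_1,p_2$, and are independent of the gaps. Every tick generates a packet, so the law of $(T_n,T_{n+1},Y_n,I_n)$ is the same for all $n\ge1$. By Fact~\ref{fact:reg} applied to this sequence, $\cyc{\cdot}/N$ of a bounded function of this vector is its expectation for any one $n\ge1$.

Consider the tick that generates packet $n$ and the two ticks after it. The first of these two generates packet $n+1$.
\begin{itemize}
\item With probability $2\rho$, the two labels differ. Then packet $n$ is delivered by the second tick at the latest, and is successful. After that tick, the servers hold packets $n+1$ and $n+2$, and one more tick delivers one of them. So $Y_n$ spans three gaps.
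\item With probability $1-2\rho$, the two labels agree. Then the second tick delivers packet $n+1$, so $Y_n$ spans two gaps. Packet $n$ is successful exactly when all three labels agree, which has probability $p_1^3+p_2^3=1-3\rho$.
\end{itemize}
In each case $T_{n+1}$ spans one gap fewer than $Y_n$. Let $e_m(x)=\mu^mx^{m-1}\ee^{-\mu x}/(m-1)!$ be the density of the sum of $m$ gaps. The distribution functions of $m-1$ gaps and of $m$ gaps differ by $e_m(x)/\mu$. Substituting into Lemma~\ref{lem:cycle} and normalizing gives the result.

\begin{theorem}\label{thm:zw}
Under ZW with exponential service times,
\begin{align}
f_\Delta=(1-2\rho)e_2+2\rho e_3,\quad f_\Phi=\frac{(1-3\rho)e_2+2\rho e_3}{1-\rho}.
\end{align}
Both densities are matrix exponential of order $3$, and
\begin{align}
\E[\Delta^m]&=\frac{(m+1)!}{\mu^m}\,(1+m\rho),\\
\E[\Phi^m]&=\frac{(m+1)!}{\mu^m}\,\frac{1+(m-1)\rho}{1-\rho}.
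\end{align}
\end{theorem}

For $m=1$, these are $2(\mu_1^2+3\mu_1\mu_2+\mu_2^2)/\mu^3$ and $2\mu/(\mu_1^2+\mu_1\mu_2+\mu_2^2)$, as in \cite{AU}.

\subsection{Freeze/Preempt (F/P) Policy}\label{sec:fp}
A packet has \emph{type} $0$ if it finds both servers idle, that is, if it is a leader. It has type $i\in\{1,2\}$ if it is placed on server $i$ while the other server is busy. We set $\mu_0=\mu_1$, so that a packet of type $c$ is served at rate $\mu_c$. We proceed in three steps.

In the first step, we follow one packet $n$ of type $c$, conditionally on the past at time $t_n$. Let $X$ be its freeze time and $S$ the time to the next tick of its own clock. Let $R$ be the time to the next tick of the other clock if $c\ne0$, and let $R=0$ if $c=0$. These three variables are independent, and
\begin{align}
G_n=\max\big(X,\min(R,S)\big).
\end{align}
Compare $S$ with $W=\max(X,R)$. A tie has probability zero.
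\begin{itemize}
\item If $S<W$, then $S\le G_n$. Packet $n$ is delivered at $T_n=S$, which empties the system. Packet $n+1$ has type $0$.
\item If $S>W$, then $G_n=W$ and packet $n+1$ goes to the other server. Its type is $2$ if $c\in\{0,1\}$, and $1$ if $c=2$. The next tick of either clock delivers packet $n$ or $n+1$. So, given $W$, the time $T_n-W$ is exponential with rate $\mu$, whereas $S-W$ is exponential with rate $\mu_c$.
\end{itemize}
Let $a_c(s)=\E[\ee^{-sW}\ind{S>W}]=\E[\ee^{-(s+\mu_c)W}]$, and put $\psi(s)=\phi(s+\mu)/(s+\mu)$. By \eqref{eq:max},
\begin{align}
a_0(s)&=\phi(s+\mu_1),\notag\\
a_i(s)&=\phi(s+\mu_i)-(s+\mu_i)\psi(s),\quad i=1,2. \label{eq:a}
\end{align}
Also by \eqref{eq:max}, the transform of $G_n$ is $\phi(s)$ if $c=0$ and $\phi(s)-s\psi(s)$ otherwise. Since $T_n$ differs from $S$ only in the second case above, its transform is
\begin{align}
\tau_c(s)=\big(1-a_c(s)\big)\frac{\mu_c}{s+\mu_c}+a_c(s)\frac{\mu}{s+\mu}. \label{eq:tau}
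\end{align}

In the second step, we sum over a cycle. Its types run $0,2,1,2,1,\dots$, and it continues after a packet of type $c$ with probability $a_c(0)$. Summing the geometric series, the expected numbers of packets of each type are
\begin{align}
\nu_0=1,\quad \nu_2=\frac{a_0(0)}{1-a_1(0)a_2(0)},\quad \nu_1=a_2(0)\nu_2, \label{eq:nu}
\end{align}
and $N=\nu_0+\nu_1+\nu_2$. Define
\begin{align*}
\gamma_c(s)=\cyc{\ee^{-sG_n}\ind{\text{packet $n+1$ has type $c$}}}.
\end{align*}
The event $\{n<K\}$ is known at time $t_n$, so the first step gives
\begin{align}
\gamma_1&=\nu_2a_2,\qquad \gamma_2=a_0+\nu_1a_1,\notag\\
\gamma_0&=N\phi-(N-1)s\psi-\gamma_1-\gamma_2. \label{eq:gamma}
\end{align}
In particular, $\gamma_c(0)=\nu_c$. Differentiating $\gamma_0+\gamma_1+\gamma_2$ at $0$ gives
\begin{align}
L=N\,\E[X]+(N-1)\psi(0). \label{eq:L}
\end{align}

In the third step, we apply Lemma~\ref{lem:cycle}. Given the past at time $t_{n+1}$, the law of $T_{n+1}$ depends only on the type of packet $n+1$. Hence
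\begin{align*}
\cyc{\ee^{-sT_{n+1}}}=\sum_{c=0}^2\nu_c\tau_c(s),\quad \cyc{\ee^{-sY_n}}=\sum_{c=0}^2\gamma_c(s)\tau_c(s).
\end{align*}
By \eqref{eq:cycD}, their difference is $sL\Delta^*(s)$. For \eqref{eq:cycP}, we remove the unsuccessful packets from the second sum. Packet $n$ fails exactly when packet $n+1$ has a type $i\in\{1,2\}$ and the first tick after $t_{n+1}$ comes from clock $i$. Then $T_{n+1}$ is the time to this tick, so these packets contribute $\gamma_i(s)\mu_i/(s+\mu)$. Therefore
\begin{align}
\Delta^*(s)&=\frac1{sL}\sum_{c=0}^2\big(\nu_c-\gamma_c(s)\big)\tau_c(s), \label{eq:D}\\
\Phi^*(s)&=\frac1M\Bigg(\sum_{c=0}^2\gamma_c(s)\tau_c(s)-\sum_{i=1}^2\frac{\mu_i\gamma_i(s)}{s+\mu}\Bigg), \label{eq:P}
\end{align}
where setting $s=0$ gives $M=N-p_1\nu_1-p_2\nu_2$.

For Erlang-$k$ freezing, all these functions are rational, and it remains to list their denominators. Put $A_z=(s+k\lambda+z)^k$ and $B=s+\mu$. The factor $s+\mu_c$ cancels in \eqref{eq:tau}, because $a_c(-\mu_c)=1$. From \eqref{eq:a}, \eqref{eq:tau} and \eqref{eq:gamma}, we may take the following denominators:
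\begin{align*}
\begin{array}{c|cc}
c&\gamma_c&\tau_c\\ \hline
0&A_0A_{\mu_1}A_{\mu_2}A_\mu B&A_{\mu_1}B\\
1&A_{\mu_2}A_\mu B&A_{\mu_1}A_\mu B^2\\
2&A_{\mu_1}A_\mu B&A_{\mu_2}A_\mu B^2
\end{array}
\end{align*}
The factor $s$ cancels in \eqref{eq:D}, because $\gamma_c(0)=\nu_c$. So both transforms have the denominator
\begin{align}
Q(s)=A_0A_{\mu_1}^2A_{\mu_2}A_\mu^2B^3, \label{eq:Q}
\end{align}
of degree $6k+3$. Both vanish as $s\to\infty$, so \eqref{eq:me} applies. This completes the proof of the main result.

\begin{theorem}\label{thm:fp}
Under F/P with exponential service times and i.i.d.\ positive freeze times of finite mean, the transforms of $\Delta$ and $\Phi$ are \eqref{eq:D} and \eqref{eq:P}, with the quantities defined in \eqref{eq:a}--\eqref{eq:L}. For Erlang-$k$ freezing, both densities are matrix exponential of order at most $6k+3$. The densities and all moments are given by \eqref{eq:me}, with $Q$ as in \eqref{eq:Q} and with $P=Q\Delta^*$ and $P=Q\Phi^*$, respectively.
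\end{theorem}

The means need no matrices. Put $\ell_c=-\gamma_c'(0)$ and $\bar T_c=-\tau_c'(0)=(1-a_c(0))/\mu_c+a_c(0)/\mu$. Also put $H=\cyc{G_n^2}/2=N\E[X^2]/2-(N-1)\psi'(0)$. Expanding \eqref{eq:D} and \eqref{eq:P} at $s=0$, with $\E[X^2]<\infty$ for the former, gives
\begin{align}
\E[\Delta]&=\frac1L\Big(H+\sum_{c=0}^2\ell_c\bar T_c\Big), \label{eq:meanD}\\
\E[\Phi]&=\frac1M\Big(L+\sum_{c=0}^2\nu_c\bar T_c-\sum_{i=1}^2p_i\big(\ell_i+\nu_i/\mu\big)\Big). \label{eq:meanP}
\end{align}

\subsection{Recovering the AMC Formulas}
The two theorems already determine the distributions. We now show that the matrices of \cite{AU} represent the same ones.

Consider any finite AMC that follows a tagged packet from its generation to the first delivery of a fresher packet, and that has separate absorbing states for success and failure. Let $\bm S$ be its transient generator and $\bm V_1$ the vector of rates into the success state. Let $\bm\theta$ be the indicator vector of the transient states in which the tagged packet has been delivered. Under ZW, let the initial vector $\bm\sigma$ place the packet on server $i$ with probability $p_i$. Under F/P, let it give the packet type $c$ with probability $\nu_c/N$.

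With this initial vector, probabilities for the tagged packet are the averages $\cyc{\cdot}/N$. Thus $\bm\sigma\ee^{\bm Sx}\bm V_1$ is the derivative of $\cyc{I_n\ind{Y_n\le x}}/N$. Since $T_n=Y_n$ for an unsuccessful packet, we also have
\begin{align*}
\bm\sigma\ee^{\bm Sx}\bm\theta=\cyc{\ind{T_n\le x}-\ind{Y_n\le x}}/N.
\end{align*}
Here $T_n$ may be replaced by $T_{n+1}$, because $T_K$ and $T_0$ have the same law. Lemma~\ref{lem:cycle} and normalization give the following.

\begin{corollary}\label{cor:amc}
For ZW, and for F/P with Erlang-$k$ freezing, every such AMC satisfies
\begin{align}
f_\Phi(x)=\frac{\bm\sigma\ee^{\bm Sx}\bm V_1}{-\bm\sigma\bm S^{-1}\bm V_1},\qquad
f_\Delta(x)=\frac{\bm\sigma\ee^{\bm Sx}\bm\theta}{-\bm\sigma\bm S^{-1}\bm\theta}.
\end{align}
\end{corollary}

These are equations (14) and (18) of \cite{AU}. The initial probabilities computed there from the recurrent chain are the long-run fractions of packets of types $0$, $2$ and $1$. By the renewal reward theorem, they equal $\nu_0/N$, $\nu_2/N$ and $\nu_1/N$.

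One entry in Table~IV of \cite{AU} is misprinted. The transition from $(10,\ell)$ at rate $\mu_2$ delivers the fresher packet and preempts the other one. It therefore leads to $(11,\ell)$ rather than $(12,\ell)$, in agreement with Table~VI there. We also read the targets $(7,1)$ and $(9,1)$ in Table~IV as the states $7$ and $9$.

\section{Numerical Examples}\label{sec:examples}
In the first example, the freeze is deterministic, or Erlang-$k$ with $k$ fixed, and has a small mean $d$. Choose the time unit so that $\mu=1$, and put $\delta=(1-\rho)d$. Then $\phi(z)=1-zd+O(d^2)$ and $\phi'(z)=-d+O(d^2)$ for bounded $z$. Up to $O(d^2)$, equation \eqref{eq:a} becomes
\begin{align*}
a_0=1-(s+p_1)d,\quad a_1=\frac{p_2}{s+1},\quad a_2=\frac{p_1}{s+1}.
\end{align*}
To the same accuracy, $\nu_2=(1-p_1d)/(1-\rho)$, $\nu_1=p_1\nu_2$, and
\begin{align*}
L/\nu_2&=1+p_1+\delta,\qquad H/\nu_2=1+p_1,\\
(\ell_0,\ell_1,\ell_2)/\nu_2&=(1-\rho,\ p_1,\ \rho+\delta),\\
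(\bar T_0,\bar T_1,\bar T_2)&=(1+p_2d,\ 1+p_2,\ 1+p_1).
\end{align*}
So \eqref{eq:meanD} equals $\big((2+\rho)(1+p_1)+2\delta\big)/(1+p_1+\delta)+O(d^2)$. In \eqref{eq:meanP}, $M/\nu_2\to1+p_1$, and the bracket divided by $\nu_2$ tends to $(2+\rho)(1+p_1)$. Restoring the time unit, we obtain the following.

\begin{corollary}\label{cor:short}
Under F/P with exponential service times and deterministic or Erlang-$k$ freezing of mean $d\to0$,
\begin{align}
\E[\Delta]=\frac{2+\rho}{\mu}-\frac{\rho(1-\rho)}{1+p_1}\,d+O(d^2),\quad \E[\Phi]\to\frac{2+\rho}{\mu}.
\end{align}
\end{corollary}

The limit $d\to0$ is the preemption-only policy of \cite{AU}. Its means are strictly below the ZW values $(2+2\rho)/\mu$ and $2/(\mu(1-\rho))$, and a sufficiently short freeze lowers the mean AoI further. Preemption alone reduces the mean AoI by the fraction $\rho/(2+2\rho)$. This is largest for equal rates, where it is exactly the $10\%$ observed in \cite{AU}.

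In the second example, $\mu_1=\mu_2=1$ and the freeze has deterministic length $d$. With $u=\ee^{-d}$, equation \eqref{eq:meanD} becomes
\begin{align}
\E[\Delta]=1-\frac u2+\frac{4d^2(2+u^2)+4u^3(1+3d)+u^5}{8\big(d(2+u^2)+u^3\big)}.
\end{align}
For $d=0.25$, $0.2894$ and $0.33$, this gives $1.0827$, $1.0811$ and $1.0821$, against $1.25$ for ZW. These values are consistent with the optimal mean freeze time $0.2894$ reported in \cite{AU} for Erlang-$50$ freezing.

\section{Conclusions and Future Work}\label{sec:concl}
We derived the AoI and PAoI distributions of the GAW-2 system with exponential servers from two times attached to each packet. ZW reduces to three tick labels. F/P reduces to the comparison of $S$ with $\max(X,R)$ and one geometric series, for any i.i.d.\ positive freeze times with finite mean. The argument relies on memoryless service and on there being only two servers. Extensions beyond either assumption are left for future work, as is a proof that the mean AoI is unimodal in the freezing rate, which \cite{AU} observes numerically.

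\end{document}
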